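\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\weyl}{\mathrm{Weyl}}
\newcommand{\surv}{\mathrm{Surv}}
\newcommand{\FS}{F_{\mathcal S}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{Simpler Stabilizer Estimation via Plain Bell Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

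\begin{abstract}
We give short proofs of the two leading results of Grewal, Iyer, Kretschmer, and Liang (STOC 2024).
\begin{itemize}
\item From copies of an $n$-qubit state with stabilizer fidelity at least $\tau$, one can find a stabilizer state whose fidelity is within $\eps<\tau$ of the best possible. Our proof consists of one overlap computation and a union bound, followed by the same use of classical shadows as in the original. It also lowers the number of copies from $O(n/(\eps^2\tau^4))$ to $O(n\log(2/\tau)/\eps^2)$, and the time from $\exp(O(n/\tau^4))/\eps^2$ to $(2/\tau)^{O(n)}/\eps^2$.
\item Pseudorandom states cannot be prepared with fewer than $n/2$ single-qubit non-Clifford gates, or with fewer than $n$ $T$-gates.
\end{itemize}
Both proofs regard a Bell sample as a way of eliminating candidate stabilizers. Neither needs symplectic Fourier analysis or a formula for the distribution of the samples.
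\end{abstract}

\section{Introduction}

Montanaro \cite{Mon17} showed that an unknown $n$-qubit stabilizer state can be identified by measuring $O(n)$ pairs of copies in the Bell basis. If the unknown state $\ket\psi$ is arbitrary, the natural goal is instead to find a stabilizer state that nearly attains the \emph{stabilizer fidelity}
\[
\FS(\ket\psi)\coloneqq\max_{\ket\phi\text{ a stabilizer state}}\abs{\braket{\phi|\psi}}^2 .
\]
Grewal, Iyer, Kretschmer, and Liang \cite{GIKL24} gave the first algorithm for this problem that beats a search through all $2^{\Theta(n^2)}$ stabilizer states. Their analysis is built on the Fourier theory of a four-copy measurement called Bell difference sampling. We show that a direct argument about two copies suffices, and that it gives better bounds.

\subsection{Our Results}

\subsubsection*{Stabilizer State Approximation}

Our main contribution is a short proof of the following strengthening of the approximation theorem of \cite{GIKL24}.

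\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main-informal}
Let $0<\eps<\tau\le1$. Given $O(n\log(2/\tau)/\eps^2)$ copies of an $n$-qubit state $\ket\psi$ with $\FS(\ket\psi)\ge\tau$, one can find in time $(2/\tau)^{O(n)}/\eps^2$, with high probability, a stabilizer state whose fidelity with $\ket\psi$ is at least $\FS(\ket\psi)-\eps$.
\end{theorem}

The bounds in \cite{GIKL24} are $O(n/(\eps^2\tau^4))$ copies and $\exp(O(n/\tau^4))/\eps^2$ time. The hard step there is an anticoncentration estimate: if $S$ is the unsigned stabilizer group of a closest stabilizer state and $T$ is a proper subgroup, then a Bell difference sample lies in $S\setminus T$ with probability $\Omega(\tau^4)$.

Later algorithms for general $\tau$ keep this step. The stabilizer bootstrapping algorithm of Chen, Gong, Ye, and Zhang \cite{CGYZ25} extends the estimate to mixed states and adds a recursion based on postselection. It runs in time $\mathrm{poly}(n,1/\eps)\cdot(1/\tau)^{O(\log(1/\tau))}$, which is far faster than ours unless $\tau$ is tiny, but its bound on the number of copies is quasipolynomial in $1/\tau$. Qi, Xu, Feng, and Li \cite{QXFL26} carry the estimate and the recursion over to qudits. Bittel, Eisert, Gong, Mele, and Schatzki \cite{BEGMS26} take a different route, using adaptive single-copy measurements. Their probability of making progress is, like ours, roughly quadratic in the fidelity. They analyze the resulting random walk with a drift theorem, and need $\tau>\sqrt{2/3}$.

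\subsubsection*{Pseudorandomness Bounds}

The same point of view shortens the proof of the other leading result of \cite{GIKL24}.

\begin{theorem}[Informal version of Corollary~\ref{cor:prs}]\label{thm:prs-informal}
Preparing $n$-qubit pseudorandom states from Clifford gates and single-qubit gates requires at least $n/2$ non-Clifford gates, and at least $n$ if these gates are diagonal.
\end{theorem}

We do not revisit the bounded-distance algorithm or the tolerant tester of \cite{GIKL24}.

\subsection{Our Techniques}

A Bell sample records a simultaneous measurement of $P\otimes P$ for every Pauli operator $P$. This is well known; for example, it underlies the Pauli estimation algorithm of Huang, Kueng, and Preskill \cite{HKP21}. Say that the sample \emph{eliminates} $P$ if the outcome of $P\otimes P$ is $-1$.

\paragraph{Stabilizer State Approximation}
Let $\ket\phi$ be a closest stabilizer state, and let $P$ be a Pauli operator that does not stabilize it up to sign. Everything follows from looking at the vector
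\[
\ket\phi\otimes\ket\phi-P\ket\phi\otimes P\ket\phi .
\]
Every Bell outcome in its support eliminates $P$, and none eliminates a stabilizer of $\ket\phi$. Its overlap with $\ket\psi^{\otimes2}$ is a difference of two squares, and the optimality of $\ket\phi$ keeps both factors away from zero. By a union bound over $P$, some subset of $O(n/\tau^2)$ samples therefore leaves exactly the stabilizers of $\ket\phi$ standing. The algorithm tries the subsets.

Two ideas come from \cite{GIKL24}. One is the plan of listing candidates and then choosing among them with classical shadows. The other is to compare $\ket\phi$ with its neighboring stabilizer states, which is also emphasized in \cite{CGYZ25}. What we replace is the construction and analysis of the list. In \cite{GIKL24} this takes the convolution formula of \cite{GNW21}, the Fourier self-duality of the characteristic distribution, a duality theorem for subspaces, a Clifford normal form, an optimization on the Bloch sphere, a tail bound for dependent trials, and an enumeration of maximal cliques. None of these appears below.

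\paragraph{Pseudorandomness Bounds}
Here our contribution is smaller. The distinguisher is essentially the rank test of \cite{GIKL24} (see also \cite{Mon17,HG24}), and we count stabilizers as they do. For Haar-random inputs, we replace the duality theorem, L\'evy's lemma, and the step-by-step analysis of the rank with a union bound over $P$ and a binomial tail bound.

\section{Preliminaries}

Logarithms are natural. For $x=(a,b)\in\F_2^{2n}$, let $W_x\coloneqq\bigotimes_{j=1}^n i^{a_jb_j}X^{a_j}Z^{b_j}$. These \emph{Weyl operators} are the $4^n$ tensor products of $I,X,Y,Z$, so they are Hermitian and square to the identity. For $y=(a',b')$, define $[x,y]\coloneqq a\cdot b'+a'\cdot b$ and $\pi(x)\coloneqq a\cdot b$ in $\F_2$. Then
\[
W_xW_y=(-1)^{[x,y]}W_yW_x
\qquad\text{and}\qquad
W_x^{\mathsf T}=(-1)^{\pi(x)}W_x .
\]

\subsection{Stabilizer States}

The \emph{unsigned stabilizer group} of a state $\ket\psi$ is the subspace $\weyl(\ket\psi)\coloneqq\{x: W_x\ket\psi=\pm\ket\psi\}$. A subspace of $\F_2^{2n}$ is \emph{Lagrangian} if it has dimension $n$ and its Weyl operators commute. Stabilizer states are the states whose unsigned stabilizer group is Lagrangian. Each Lagrangian subspace belongs to exactly $2^n$ stabilizer states up to phase, and these are described by attaching signs to a basis of the subspace. We use the textbook rule for measuring a Pauli operator on a stabilizer state (see, e.g., \cite{AG04}).

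\begin{fact}\label{fact:neighbors}
Let $\ket\phi$ be a stabilizer state and let $x\notin\weyl(\ket\phi)$. Then $\braket{\phi|W_x|\phi}=0$, and both of $(\ket\phi\pm W_x\ket\phi)/\sqrt2$ are stabilizer states.
\end{fact}

As in \cite{GIKL24}, we compare candidates using classical shadows.

\begin{theorem}[Classical shadows \cite{HKP20}]\label{thm:shadows}
Given descriptions of $K$ stabilizer states and $M=O(\log(2K/\delta)/\eps^2)$ copies of an $n$-qubit state $\rho$, one can estimate the fidelities of all $K$ states with $\rho$ to within $\pm\eps$, with total failure probability at most $\delta$, in time $KM\cdot\mathrm{poly}(n)$.
\end{theorem}

\subsection{Bell Sampling}

Let $\ket\Phi\coloneqq2^{-n/2}\sum_{z\in\F_2^n}\ket z\ket z$. The vectors $\ket{W_y}\coloneqq(W_y\otimes I)\ket\Phi$ form the orthonormal \emph{Bell basis}. A \emph{Bell sample} of $\ket\psi$ is the label $y\in\F_2^{2n}$ obtained by measuring $\ket\psi^{\otimes2}$ in this basis, which takes $O(n)$ gates. Since $(A\otimes B)\ket\Phi=(AB^{\mathsf T}\otimes I)\ket\Phi$, we have
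\begin{equation}\label{eq:bell}
(W_x\otimes W_x)\ket{W_y}=(-1)^{[x,y]+\pi(x)}\ket{W_y}.
\end{equation}

\begin{definition}[Elimination]
We say that $y$ \emph{eliminates} $x$ if the sign in \eqref{eq:bell} is $-1$. For $Y\subseteq\F_2^{2n}$, the set $\surv(Y)$ of \emph{survivors} consists of those $x\in\F_2^{2n}$ that no $y\in Y$ eliminates.
\end{definition}

A few samples always suffice to specify the survivors. This is needed only for the logarithmic dependence on $\tau$; the bounds of \cite{GIKL24} follow without it.

\begin{fact}\label{fact:compress}
Every $Y\subseteq\F_2^{2n}$ has a subset $Y'$ with $\abs{Y'}\le2n+1$ and $\surv(Y')=\surv(Y)$.
\end{fact}

\begin{proof}
We have $x\in\surv(Y)$ exactly when the linear functional $(y,c)\mapsto[x,y]+c\,\pi(x)$ vanishes on the span of $Y\times\{1\}$ in $\F_2^{2n+1}$. Choose $Y'\subseteq Y$ so that $Y'\times\{1\}$ is a basis of this span.
\end{proof}

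\section{Stabilizer State Approximations}\label{sec:approx}

Throughout this section, $\ket\psi$ is an $n$-qubit pure state, $\ket\phi$ is a stabilizer state attaining $F\coloneqq\FS(\ket\psi)$, and $S^*\coloneqq\weyl(\ket\phi)$. Call $y\in\F_2^{2n}$ \emph{good} if it eliminates no element of $S^*$. We first show that good samples tend to eliminate everything else, and then give the algorithm.

\subsection{Bell Sampling Makes Progress}

\begin{lemma}\label{lem:key}
For every $x\notin S^*$, the probability that a Bell sample of $\ket\psi$ is good and eliminates $x$ is at least $F^2/32$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:neighbors}, the vector
\[
\ket v\coloneqq\frac{\ket\phi\otimes\ket\phi-W_x\ket\phi\otimes W_x\ket\phi}{\sqrt2}
\]
has norm $1$. It is negated by $W_x\otimes W_x$. It is fixed by $W_s\otimes W_s$ for every $s\in S^*$, because $\ket\phi$ and $W_x\ket\phi$ are both eigenvectors of $W_s$ with eigenvalues in $\{\pm1\}$. By \eqref{eq:bell}, $\ket v$ therefore lies in the span of those $\ket{W_y}$ for which $y$ is good and eliminates $x$. The probability we want is the squared length of the projection of $\ket\psi^{\otimes2}$ onto this span, so it is at least
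\[
\bigl\lvert\bra v(\ket\psi\otimes\ket\psi)\bigr\rvert^2=\frac{\abs{\alpha^2-\beta^2}^2}{2}=\frac{\abs{\alpha+\beta}^2\,\abs{\alpha-\beta}^2}{2},
\]
where $\alpha\coloneqq\braket{\phi|\psi}$ and $\beta\coloneqq\braket{\phi|W_x|\psi}$.

The numbers $(\alpha\pm\beta)/\sqrt2$ are overlaps of $\ket\psi$ with stabilizer states, again by Fact~\ref{fact:neighbors}. Since $\ket\phi$ is optimal, $\abs{\alpha\pm\beta}\le\sqrt2\,\abs\alpha$. The triangle inequality now gives
\[
\abs{\alpha\mp\beta}\ge2\abs\alpha-\abs{\alpha\pm\beta}\ge(2-\sqrt2)\abs\alpha\ge\abs\alpha/2 .
\]
Hence the probability is at least $\abs\alpha^4/32=F^2/32$.
\end{proof}

\subsection{The Algorithm}

The algorithm cannot tell which samples are good, so it tries every small subset.

\begin{algorithm}[H]
\caption{Approximation by elimination}\label{alg:main}
\DontPrintSemicolon
\KwInput{Copies of $\ket\psi$, and parameters $\tau,\eps,\delta\in(0,1]$}
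\KwPromise{$\FS(\ket\psi)\ge\tau$}
\KwOutput{A description of a stabilizer state}
Draw $m\coloneqq\lceil32(2n+\log(2/\delta))/\tau^2\rceil$ Bell samples of $\ket\psi$, and set $\mathcal L\coloneqq\{\ket{0^n}\}$.\;
\ForEach{set $Y$ of at most $2n+1$ of the samples}{
If $\surv(Y)$ is a Lagrangian subspace, add its $2^n$ stabilizer states to $\mathcal L$.\;
}
Apply Theorem~\ref{thm:shadows} to $\mathcal L$ and fresh copies of $\ket\psi$, with error $\eps/2$ and failure probability $\delta/2$.\;
\Return{a state in $\mathcal L$ with the largest estimate.}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose $\FS(\ket\psi)\ge\tau$, and let $N\coloneqq n\log(2/\tau)+\log(1/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a stabilizer state whose fidelity with $\ket\psi$ is at least $\FS(\ket\psi)-\eps$. It uses
\[
O\!\left(\frac{n+\log(1/\delta)}{\tau^2}+\frac{N}{\eps^2}\right)\text{ copies}
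\qquad\text{and}\qquad
\frac{\exp(O(N))}{\eps^2}\text{ time.}
\]
\end{theorem}

\begin{proof}
Let $G$ be the set of good samples drawn, so that $S^*\subseteq\surv(G)$. By Lemma~\ref{lem:key} and a union bound over $x\notin S^*$,
\[
\Pr[\surv(G)\ne S^*]\le4^n\left(1-\tau^2/32\right)^m\le4^ne^{-2n}\cdot\delta/2\le\delta/2 .
\]
If $\surv(G)=S^*$, then by Fact~\ref{fact:compress} the loop reaches a set $Y$ with $\surv(Y)=S^*$, and so $\ket\phi\in\mathcal L$. If all the estimates are also accurate, then the returned state has estimate at least $F-\eps/2$, and thus fidelity at least $F-\eps$. Both events hold with probability at least $1-\delta$.

It remains to count. Write $k\coloneqq2n+1$ and $\ell\coloneqq\log(2/\delta)$, so that $k\le m\le32(k+\ell)/\tau^2$. The number of sets $Y$ is at most
\[
\sum_{j\le k}\binom mj\le\left(\frac{em}{k}\right)^k\le\left(\frac{32e}{\tau^2}\right)^k\left(1+\frac\ell k\right)^k\le\left(\frac{32e}{\tau^2}\right)^ke^{\ell}=\exp(O(N)).
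\]
Each is processed in time $2^{O(n)}$ by going through all $x\in\F_2^{2n}$. So the size of $\mathcal L$ and the time to build it are $\exp(O(N))$. Theorem~\ref{thm:shadows} then takes $O(N/\eps^2)$ copies and $\exp(O(N))/\eps^2$ time, and the Bell samples take another $2m$ copies.
\end{proof}

For $\eps<\tau$ and constant $\delta$, this is Theorem~\ref{thm:main-informal}. Because $\log(2/\tau)\le1/\tau$, it also implies the formal statement in \cite{GIKL24}, which allows $O\bigl((n+\log(1/\delta))/(\eps^2\tau^4)\bigr)$ copies and $\exp\bigl(O((n+\log(1/\delta))/\tau^4)\bigr)/\eps^2$ time.

\section{Pseudorandomness Lower Bounds}\label{sec:prs}

This section is independent of Section~\ref{sec:approx}. An efficiently preparable family of $n$-qubit states indexed by $\kappa$-bit keys is \emph{pseudorandom} \cite{JLS18} if no $\mathrm{poly}(\kappa)$-time algorithm with $\mathrm{poly}(\kappa)$ copies can distinguish a random member from a Haar-random state with non-negligible advantage. We show that members of such a family cannot all have a nontrivial Pauli stabilizer.

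\subsection{Circuits With Few Non-Clifford Gates}

The following count is from \cite{GIKL24}. We include its proof.

\begin{lemma}\label{lem:doped}
If $\ket\psi$ is prepared from $\ket{0^n}$ by Clifford gates and $t$ single-qubit gates, then $\weyl(\ket\psi)$ has dimension at least $n-2t$. If the $t$ gates are diagonal, the dimension is at least $n-t$.
\end{lemma}

\begin{proof}
The dimension starts at $n$, and Clifford gates preserve it. A gate on qubit $j$ commutes with $W_{(a,b)}$ whenever $a_j=b_j=0$, so every stabilizer satisfying these two linear equations remains a stabilizer. For a diagonal gate, the single equation $a_j=0$ is enough.
\end{proof}

\subsection{Distinguishing From Haar-Random}

\begin{lemma}\label{lem:haar}
Let $\ket\psi$ be Haar-random in dimension $d=2^n$, and let $x\ne0$. Then $\abs{\braket{\psi|W_x|\psi}}>1/2$ with probability at most $2e^{-(d-1)/8}$.
\end{lemma}

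\begin{proof}
In an eigenbasis of $W_x$, the squared moduli of the amplitudes of $\ket\psi$ are uniform on the simplex. They are thus distributed as the $d$ gaps into which $d-1$ independent uniform points cut $[0,1]$ (see \cite[Chapter V]{Dev86}). Half of the eigenvalues are $+1$ and half are $-1$, so $\braket{\psi|W_x|\psi}$ is distributed as $2B-1$, where $B$ is the median point. If $\abs{2B-1}>1/2$, then one of $[0,1/4]$ and $[3/4,1]$ contains more than half of the points. By Hoeffding's inequality, each interval does so with probability at most $e^{-2(d-1)/16}$.
\end{proof}

The test is as follows. Draw Bell samples $y_1,\dots,y_m$, and accept if some $x\ne0$ satisfies $[x,y_1]=\dots=[x,y_m]$. By \eqref{eq:bell}, this condition says that all $m$ measurements of $W_x\otimes W_x$ agree. It is a linear system in $x$, so Gaussian elimination decides it in time $O(mn^2)$.

\begin{theorem}\label{thm:test}
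Let $m\coloneqq1+3n+3\lceil\log(2/\delta)\rceil$. The test uses $O(n+\log(1/\delta))$ copies and $O(n^3+n^2\log(1/\delta))$ time. It always accepts if $\weyl(\ket\psi)\ne\{0\}$, and it accepts a Haar-random state with probability at most $\delta/2+2^{2n+1}e^{-(2^n-1)/8}$.
\end{theorem}

\begin{proof}
For fixed $\ket\psi$ and $x$, the $m$ outcomes of $W_x\otimes W_x$ are independent, and each equals $+1$ with probability $(1+\braket{\psi|W_x|\psi}^2)/2$. If $x\in\weyl(\ket\psi)$, they always agree. If $\abs{\braket{\psi|W_x|\psi}}\le1/2$, they agree with probability at most $(5/8)^{m-1}$, which is at most $4^{-n}\delta/2$ because $(5/8)^3<1/4$. Now apply Lemma~\ref{lem:haar} and take a union bound over $x\ne0$.
\end{proof}

The error is thus at most $\delta$ unless $\delta$ is doubly exponentially small. The analysis in \cite{GIKL24} has the same restriction, with a larger additive term.

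\begin{corollary}\label{cor:prs}
If a pseudorandom family of $n$-qubit states is prepared from $\ket{0^n}$ by circuits of Clifford gates and at most $t$ other single-qubit gates, then $t\ge n/2$. If those gates are diagonal, as $T$-gates are, then $t\ge n$.
\end{corollary}

\begin{proof}
Otherwise the test accepts every member of the family, by Lemma~\ref{lem:doped}. For $n\ge7$, Theorem~\ref{thm:test} with $\delta=1/3$ shows that it accepts a Haar-random state with probability at most $1/3$, which contradicts pseudorandomness. For $n<7$ the same holds with a large constant $m$, because almost surely $\abs{\braket{\psi|W_x|\psi}}<1$ for all $x\ne0$.
\end{proof}

\section{Discussion and Open Problems}

The proof of Theorem~\ref{thm:main} also works for a mixed state $\rho$, with $32$ replaced by $34$. Let $\ket\phi$ maximize $F=\braket{\phi|\rho|\phi}$. In Lemma~\ref{lem:key}, write $\ket{\phi_\pm}\coloneqq(\ket\phi\pm W_x\ket\phi)/\sqrt2$ and $f_\pm\coloneqq\braket{\phi_\pm|\rho|\phi_\pm}\le F$. The triangle inequality for the vectors $\rho^{1/2}\ket{\phi_\pm}$ gives $\sqrt{f_+}+\sqrt{f_-}\ge\sqrt{2F}$, so $f_\pm\ge(\sqrt2-1)^2F$. Since $\ket v=(\ket{\phi_+}\ket{\phi_-}+\ket{\phi_-}\ket{\phi_+})/\sqrt2$, the probability in the lemma is at least
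\[
\braket{v|\rho\otimes\rho|v}=f_+f_-+\abs{\braket{\phi_+|\rho|\phi_-}}^2\ge(\sqrt2-1)^4F^2\ge F^2/34 .
\]
No other step uses purity.

Two questions remain. Can the factor $\log(2/\tau)$ be removed from the number of copies? And can the sample complexity of Theorem~\ref{thm:main} be achieved together with the running time of \cite{CGYZ25}?

\end{document}
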